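# The Convergence Rate of the Sinha–Rao Error Variance Estimator in Large Areas

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nested error model with $k$ areas and $n$ sampled units, maximum likelihood estimates the error variance at rate $\sqrt n$. The bootstrap theory of Jiongo & Nguimkeu (2016) uses the same normalization for the robust estimator of Sinha & Rao (2009). We ask whether any nonlinear score function delivers it when the areas grow in number and size, none being of larger order than the average. Under smoothness, integrability and nondegeneracy conditions, we prove that the rate is exactly $\sqrt k$ for every non-affine score, provided the errors are stable (for instance normal) and the area effects have full support or are of the same stable type. We obtain the same rate for Huber and redescending scores under broad classes of non-stable errors, and show that some restriction on the errors is necessary. We also determine when a moment identity of Jiongo & Nguimkeu can hold. For $e$ stable with index $\alpha$, a bounded measurable $\psi$, not almost everywhere constant, with $\operatorname{Var}\psi(x+e)$ free of $x$ exists if and only if $\alpha\le1$.

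**Keywords:** Small-area estimation; Robust variance components; Increasing area size; Stable distribution; Variance stabilization

## 1 Introduction

Unit-level small-area methods usually rest on the nested error model of Battese, Harter & Fuller (1988). Its variance components govern both the amount of shrinkage and the reported precision, and their normal-theory estimators are sensitive to outliers. Sinha & Rao (2009) therefore divide each residual by its marginal standard deviation and pass it through a score function $\psi$ before it enters the likelihood equations.

For maximum likelihood, the behaviour in large areas is well understood. The variance of the area effects is estimated at rate $\sqrt k$ and the error variance at rate $\sqrt n$ (Miller 1977, Jiang 1996, Lyu & Welsh 2022). Lyu & Welsh point out that surveys often have hundreds of units per area, and they anticipate that the separation between the two levels carries over to robust estimators. Most robust theory treats a cluster as one multivariate observation and does not distinguish the two rates (see, e.g., Lopuhaä, Gares & Ruiz-Gazen 2023).

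The closest work is Jiongo & Nguimkeu (2016). They allow $k/n\to0$, take the two random components from a stable family, and normalize the Sinha–Rao error variance estimator by $\sqrt n$. This normalization comes from high-level assumptions on the estimating function. Their appendix notes that those assumptions force certain identities among the moments of $\psi$, but does not examine whether any score satisfies them.

In this paper we ask which scores retain the rate of maximum likelihood. Under the conditions of Section 2.3, our answers are as follows.

First, for stable errors, and area effects with full support or of the same stable type, every non-affine score gives exactly the rate $\sqrt k$ (Theorem 1). To first order the estimator of the error variance is then a function of the area effects alone. At the normal model its asymptotic efficiency relative to maximum likelihood is zero, whatever the tuning constant.

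Second, for area effects with full support, the same rate holds for the usual scores under many other error laws (Theorem 2). These include the Huber score with contaminated normal or Student errors. The conclusion is not universal: in balanced designs, every continuous symmetric error law with negative excess kurtosis admits an exception (Proposition 1).

Third, the $\sqrt n$ normalization of the estimating function itself requires the transformed errors to have the same variance in all areas. For bounded measurable scores in a stable location family, this is possible exactly when the index is at most one (Theorem 3). The classical theory of variance stabilization (Curtiss 1943) seeks transformations that remove heteroscedasticity. Here the question is which transformations do not create it.

The proof of Theorem 1 combines scale equivariance with a known lower bound for variances, the reverse Poincaré inequality (Cacoullos 1982; Houdré, Pérez-Abreu & Surgailis 1998; Bakry, Gentil & Ledoux 2014). The proof of Theorem 3 uses analytic continuation for $\alpha>1$. For $\alpha<1$ it uses a contraction, built on a splitting of frequencies in the manner of Bony (1981).

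Section 2 gives the model, the assumptions and a linear expansion of the estimator. Section 3 determines its rate, and Section 4 treats the estimating function. Section 5 concludes, and the longer proofs are collected in Section 6.

## 2 Preliminaries

This section defines the estimator and its target, and reduces the question of its rate to the positivity of one variance.

### 2.1 Underlying Model

The observations are
$$
y_{ij}=\mu+x_{ij}^\top\beta+v_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,n_i, \tag{1}
$$
with $n=\sum_i n_i$ and deterministic covariates. The $v_i\sim F_v$ and $e_{ij}\sim F_e$ are all independent, and $v,e$ denote independent generic copies. Their variances need not exist, so $\sigma_v^2$ and $\sigma_e^2$ below are working parameters. By regression equivariance we take the true $\mu$ and $\beta$ to be zero.

### 2.2 Robust Estimation

Put $\sigma^2=\sigma_v^2+\sigma_e^2$, $\eta=\sigma_v^2/\sigma^2$ and $V_i=\sigma_e^2I_{n_i}+\sigma_v^21_{n_i}1_{n_i}^\top$. Let $X_i$ have rows $(1,x_{ij}^\top)$, and let $z_i$ have entries
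$$
z_{ij}=\psi(r_{ij}),\qquad r_{ij}=(y_{ij}-\mu-x_{ij}^\top\beta)/\sigma .
$$
Write $K=E\psi^2(Z)$, where $Z$ is standard normal. The Sinha–Rao equations are
$$
\sum_iX_i^\top V_i^{-1}z_i=0,\qquad
\sum_i\Big\{\sigma^2z_i^\top V_i^{-1}\frac{\partial V_i}{\partial\delta}V_i^{-1}z_i-K\operatorname{tr}\Big(V_i^{-1}\frac{\partial V_i}{\partial\delta}\Big)\Big\}=0, \tag{2}
$$
for $\delta=\sigma_v^2$ and $\delta=\sigma_e^2$. The choice $\psi(r)=r$ gives maximum likelihood, and $\psi(r)=\max\{-b,\min(b,r)\}$ is the Huber score.

For real $x$, define
$$
m_{\mu,\sigma}(x)=E\,\psi\Big(\frac{x+e-\mu}{\sigma}\Big),\qquad
q_{\mu,\sigma}(x)=E\,\psi^2\Big(\frac{x+e-\mu}{\sigma}\Big).
$$
We regard
$$
a_1=E\,m_{\mu,\sigma}(v),\qquad a_2=E\,q_{\mu,\sigma}(v),\qquad a_{11}=E\,m_{\mu,\sigma}^2(v)
$$
as functions of $(\mu,\sigma)$.

### 2.3 Asymptotic Properties of the Robust Estimator

**Assumption C0.** The score $\psi$ is Lipschitz, and is continuously differentiable outside a finite set. The law $F_e$ has no atoms. At least one of the following holds:

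- (a) $\psi(r)$ and $r\psi'(r)$ are bounded;
- (b) $\psi$ is bounded and $E|v|+E|e|<\infty$;
- (c) $Ev^4+Ee^4<\infty$.

**Assumption C1.** We have $k\to\infty$ and $\min_in_i\to\infty$. The relative sizes $w_i=kn_i/n$ are uniformly bounded, and $k^{-1}\sum_i(w_i-1)^2\to\gamma$.

**Assumption C2.** The covariates are bounded, and $n^{-1}\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^\top$ tends to a positive definite matrix $\Sigma_x$.

**Assumption C3.** There is a point $(\mu_R,\sigma_R)$ at which
$$
a_1=0,\qquad a_2=K,\qquad 0<a_{11}<K,\qquad \partial_\mu a_1\ne0,
$$
and at which the Jacobian matrix $D$ of $(a_1,a_2)$ is nonsingular.

By dominated convergence, C0 allows $a_1$, $a_2$ and $a_{11}$ to be differentiated under the expectation. The constant $\gamma$ in C1 measures imbalance and is zero for equal area sizes.

For the Huber score, the equations in C3 are Proposal 2 of Huber (1964), applied to $v+e$. Assumption C3 then holds whenever $F_v$ has full support and $F_e$ has no atoms. Indeed, along the curve $a_1=0$, the value of $a_2$ passes from $b^2$ to $0$ as $\sigma$ runs over $(0,\infty)$, and $\det D\ne0$ by the Cauchy–Schwarz inequality.

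The robust target is given by $\eta_R=a_{11}(\mu_R,\sigma_R)/K$ and $\sigma_{eR}^2=\sigma_R^2(1-\eta_R)$. It need not equal $\operatorname{Var}e$, and all rates below refer to convergence to this target. Write $m,q$ for the functions at $(\mu_R,\sigma_R)$, and put
$$
s=q-m^2,\qquad\text{so that}\qquad Es(v)=K(1-\eta_R)>0 .
$$
Since $D$ is nonsingular, there are unique constants $c_1,c_2$ such that, at $(\mu_R,\sigma_R)$,
$$
\partial_\mu(a_{11}+c_1a_1+c_2a_2)=0,\qquad
\sigma\,\partial_\sigma(a_{11}+c_1a_1+c_2a_2)=2Es(v). \tag{3}
$$
Define
$$
h=m^2+c_1m+c_2q .
$$

**Lemma 1.** *Under C0–C3, with probability tending to one the equations (2) have a root, which can be chosen so that $(\hat\mu,\hat\sigma,\hat\eta,\hat\beta)\to(\mu_R,\sigma_R,\eta_R,0)$ in probability. For every such sequence of roots,*
$$
\sqrt k(\hat\sigma_{eR}^2-\sigma_{eR}^2)=-\frac{\sigma_R^2}{K\sqrt k}\sum_{i=1}^k\Big[h(v_i)-Eh(v)+c_2(w_i-1)\{s(v_i)-Es(v)\}\Big]+o_p(1).
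$$
*Hence $\sqrt k(\hat\sigma_{eR}^2-\sigma_{eR}^2)\xrightarrow{d}\mathcal N(0,\tau^2)$, where*
$$
\tau^2=\frac{\sigma_R^4}{K^2}\big\{\operatorname{Var}h(v)+\gamma\,c_2^2\operatorname{Var}s(v)\big\}. \tag{4}
$$

**Proof.** See Section 6.

If $\tau>0$, the rate is exactly $\sqrt k$, and $\sqrt n\,|\hat\sigma_{eR}^2-\sigma_{eR}^2|\to\infty$ in probability. For an affine score, $a_2-a_{11}$ is proportional to $\sigma^{-2}$. Then $(c_1,c_2)=(0,-1)$, the function $h=-s$ is constant, and $\tau=0$. The question is whether a nonlinear score can produce a similar cancellation.

## 3 The Rate of the Error Variance Estimator

Replacing $(v,e)$ by $((v-\mu_R)/\sigma_R,\,e/\sigma_R)$ only rescales $\tau$. Except in Proposition 1, the proofs therefore take $(\mu_R,\sigma_R)=(0,1)$.

### 3.1 Stable Errors

Let $F_e$ be stable with index $\alpha\in(0,2]$ and any skewness. We use the following standard facts (Sato 1999, Zolotarev 1986). There is a Lévy process $Y_t$ with $Y_1\sim F_e$, and
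$$
e/\sigma\overset d=Y_{\sigma^{-\alpha}}+d(\sigma) \tag{5}
$$
for a smooth function $d$ with $d(1)=0$. For $t>0$, the density of $Y_t$ is smooth with integrable derivatives. Its support is the real line, unless $\alpha<1$ and all jumps have one sign. In that case it is a half-line extending in the direction of the jumps.

Let $P_tf(x)=Ef(x+Y_t)$, let $L$ be the generator, and put $\Gamma(f)=L(f^2)-2fLf$. With $\nu$ the Lévy measure,
$$
\Gamma(f)(x)=
\begin{cases}
\operatorname{Var}(e)\,f'(x)^2,&\alpha=2,\\[2pt]
\int\{f(x+y)-f(x)\}^2\,\nu(dy),&\alpha<2.
\end{cases}
$$

**Lemma 2.** *Let $F_e$ be stable, and let C0 and C3 hold with $(\mu_R,\sigma_R)=(0,1)$. Then*
$$
2Es(v)=E\big[\alpha\Gamma(m)(v)-\alpha Lh(v)+\{d'(1)-v\}h'(v)\big], \tag{6}
$$
*and*
$$
s(x)\ge\Gamma(m)(x)\quad\text{for every }x. \tag{7}
$$
*If $\alpha=2$ and $\psi$ is not affine, the inequality is strict for every $x$.*

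**Proof.** By (5), $m_{0,\sigma}(x)=(P_{\sigma^{-\alpha}}\psi)(x/\sigma+d(\sigma))$. Its derivative at $\sigma=1$ is
$$
-\alpha Lm(x)+\{d'(1)-x\}m'(x),
$$
and the same formula holds for $q$. The derivative of $m_{0,\sigma}^2+c_1m_{0,\sigma}+c_2q_{0,\sigma}$ is therefore
$$
-\alpha(2mLm+c_1Lm+c_2Lq)+\{d'(1)-x\}h'
=\alpha\Gamma(m)-\alpha Lh+\{d'(1)-x\}h'.
$$
Taking expectations and using the second equation in (3) gives (6).

Inequality (7) is the reverse Poincaré inequality, whose proof we recall. If $\alpha<2$, then $Ee^4=\infty$, so $\psi$ is bounded by C0. For $0<t<1$, Jensen's inequality gives
$$
\frac d{dt}P_t\{(P_{1-t}\psi)^2\}=P_t\Gamma(P_{1-t}\psi)\ge\Gamma(P_1\psi)=\Gamma(m).
$$
Integration over $t$ yields (7).

If $\alpha=2$, then $\operatorname{Var}(e)\,m'(x)=\operatorname{Cov}\{e,\psi(x+e)\}$, and (7) is the Cauchy–Schwarz inequality. Equality forces $\psi(x+e)$ to be an affine function of $e$. $\square$

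We can now state the main result.

**Theorem 1.** *Assume C0–C3 and let $F_e$ be stable with index $\alpha$. Suppose that one of the following holds:*

- *(i) the support of $F_v$ is the real line;*
- *(ii) $F_v$ differs from $F_e$ only by location and a positive scale factor;*
- *(iii) $\alpha>1$ and the support of $F_v$ has a finite accumulation point.*

*Then $\tau>0$ for every score $\psi$ that is not affine.*

**Proof.** Suppose $\tau=0$. By (4) and continuity, $h$ is constant on the support of $F_v$. We first show that $h'=Lh=0$ on that support.

This is immediate in case (i). In case (iii), $m$ and $q$ are entire functions. This is classical for $\alpha=2$, and for $1<\alpha<2$ it is shown in Step 1 of the proof of Theorem 3. Thus $h$ is constant on the whole line. In case (ii), either (i) holds, or the support is a half-line extending in the direction of the jumps. Then $Lh(x)$, for $x$ in the support, involves only values of $h$ on that half-line, and so vanishes.

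Equations (6) and (7) now give
$$
2Es(v)=\alpha\,E\Gamma(m)(v)\le\alpha\,Es(v).
$$
Since $Es(v)>0$, this is impossible for $\alpha<2$. For $\alpha=2$ it requires equality in (7) at some point, so $\psi$ is affine. $\square$

Some condition on the support is needed. If $\psi$ is odd, $F_e$ is symmetric and $v$ is uniform on two points $\pm v_0$, then $h$ and $s$ are even at the symmetric target, and $\tau=0$.

At the normal model, the argument bounds $\tau$ in terms of a familiar quantity. Let $\operatorname{eff}(\psi)=\{E\psi'(Z)\}^2/K$ be the efficiency of $\psi$ for estimating a normal mean.

**Corollary 1.** *Let $v$ and $e$ be centred normal, let $\rho=\operatorname{Var}v/(\operatorname{Var}v+\operatorname{Var}e)$, and let $E\psi(Z)=0$. If C0–C3 hold with $\mu_R=0$ and $\sigma_R^2=\operatorname{Var}v+\operatorname{Var}e$, then*
$$
\tau\ \ge\ \sqrt2\,\operatorname{Var}(v)\,(1-\rho)^2\,\{1-\operatorname{eff}(\psi)\}.
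$$

**Proof.** After standardization, $d=0$, $2Lh=(1-\rho)h''$ and $E\{vh'(v)\}=\rho Eh''(v)$. Hence (6) reads $Eh''(v)=-2\Delta$, where $\Delta=E\{s-\Gamma(m)\}(v)$. Projecting $h(v)$ on $v^2/\rho-1$ gives
$$
\operatorname{Var}h(v)\ge\tfrac12\rho^2\{Eh''(v)\}^2=2\rho^2\Delta^2 .
$$
Let $K\pi_j$ be the squared $j$th coefficient of $\psi$ in the orthonormal Hermite basis. Then $\sum_{j\ge1}\pi_j=1$ and $\pi_1=\operatorname{eff}(\psi)$. Mehler's formula, applied to $\psi$ and $\psi'$, gives
$$
\Delta/K=\sum_{j\ge2}\pi_j\{1-\rho^j-j(1-\rho)\rho^{j-1}\}.
$$
The term in braces is the probability that a binomial $(j,1-\rho)$ variable is at least two. It is therefore at least $(1-\rho)^2$, and (4) completes the proof. $\square$

### 3.2 Other Error Distributions

For the scores used in practice, stability can be dropped. Call $\psi$ *redescending* if $\psi(r)\to0$ as $|r|\to\infty$. Call it *of Huber type* if it is nondecreasing and is constant on each side of some bounded interval. Say that $F_e$ has *exponential tails* if there are $0<c<C$ such that, for both signs and all large $x$,
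$$
\exp(-Cx)\le \Pr(\pm e>x)\le \exp(-cx).
$$

**Theorem 2.** *Assume C0–C3, and let the support of $F_v$ be the real line. Then $\tau>0$ in each of the following cases:*

- *(i) $\gamma>0$, and $\psi$ is bounded and has a limit at $+\infty$;*
- *(ii) $\psi$ is redescending and the support of $F_e$ is the real line;*
- *(iii) $\psi$ is of Huber type and $F_e$ does not have exponential tails.*

Case (i) places no further restriction on the errors. Case (iii) includes finite normal mixtures and the Student, lognormal, gamma and uniform laws.

**Proof.** Suppose $\tau=0$, so that $h$ is constant on the line. If $c_2$ were zero, the continuous function $m$ would satisfy a fixed quadratic equation. It would then be constant and equal to $a_1=0$, contrary to $a_{11}>0$. Hence $c_2\ne0$.

(i) By (4), $s$ is constant. But $s(x)\to0$ as $x\to\infty$, contrary to $Es(v)>0$.

(ii) Letting $x\to\infty$ shows that $h\equiv0$. Since $Em(v)=0$, the function $m$ vanishes at some $x_0$. Then $c_2q(x_0)=0$, so $E\psi^2(x_0+e)=0$. This forces $\psi\equiv0$, which C3 excludes.

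(iii) Let $H$ be the increasing affine image of $\psi$ with limits $0$ and $1$. Let $(l,u)=\{0<H<1\}$ and $G(x)=EH(x+e)$. Since $h$ is constant and $c_2\neq0$, the quantity $E\{H(1-H)\}(x+e)$ is a polynomial of degree at most two in $G(x)$. Letting $x\to\pm\infty$ shows that this polynomial vanishes at $0$ and $1$. Thus
$$
E\{H(1-H)\}(x+e)=A\,G(x)\{1-G(x)\} \tag{8}
$$
for a constant $A>0$. It follows that $\operatorname{Var}H(x+e)=(1-A)G(x)\{1-G(x)\}$, so $A<1$.

Put $\ell=u-l$. Then $H(y)\{1-H(y)\}\le H(y+\ell)-H(y-\ell)$ for all $y$. Whenever $G(x)\le1/2$, equation (8) therefore gives
$$
G(x+\ell)\ge(1+A/2)\,G(x-\ell).
$$
So $G(-x)$ decays at least exponentially as $x\to\infty$.

Next choose $\delta>0$ with $H(l+2\delta)\le(1-A)/2$. Then, for all $y$,
$$
H^2(y)\le\tfrac12(1-A)H(y)+H(y-\delta)/H(l+\delta).
$$
By (8), $EH^2(x+e)\ge(1-A)G(x)$. Combining the two inequalities gives
$$
G(x-\delta)\ge\tfrac12(1-A)H(l+\delta)\,G(x).
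$$
So $G(-x)$ decays at most exponentially.

Finally, $\Pr(e\ge u+x)\le G(-x)\le\Pr(e>l+x)$, so the right tail of $F_e$ satisfies both exponential bounds. Reflection gives the same for the left tail. This contradicts the hypothesis. $\square$

The next result shows that Theorem 1 cannot be extended to all error laws, even for normal area effects and smooth, bounded, odd scores.

**Proposition 1.** *Let $F_e$ be symmetric about zero and atomless, with a finite fourth moment and excess kurtosis $\kappa<0$. There are $\omega>0$ and a centred normal $F_v$ such that $\psi(r)=\sin\omega r$ satisfies C0 and C3, and $\tau=0$ whenever $\gamma=0$.*

**Proof.** Take $\operatorname{Var}e=1$, and let $\phi$ be the characteristic function of $e$. Put $\lambda=\omega/\sigma$ and $\zeta=\exp(-2\omega^2)$, so that $K=(1-\zeta)/2$. We have
$$
m_{\mu,\sigma}(x)=\phi(\lambda)\sin\lambda(x-\mu),\qquad
1-2q_{\mu,\sigma}(x)=\phi(2\lambda)\cos2\lambda(x-\mu).
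$$
For small $\lambda$, let $N(\lambda)=\phi(\lambda)^2/\phi(2\lambda)$. Then
$$
2m_{\mu,\sigma}^2=\phi(\lambda)^2-N(\lambda)(1-2q_{\mu,\sigma}). \tag{9}
$$
So $h$ is constant if (3) is solved by $(c_1,c_2)=(0,-N(\lambda))$, with $\lambda$ taken at the target.

By (9), the first equation in (3) holds for this choice. Since $1-2a_2=\zeta$ at the target, the second becomes $\lambda B'(\lambda)=2B(\lambda)$, where $B=(1-\phi^2)+\zeta(N-1)$. This equation is linear in $\zeta$. As $\lambda\to0$,
$$
1-\phi(\lambda)^2=\lambda^2-\frac{6+\kappa}{12}\lambda^4+o(\lambda^4),\qquad
N(\lambda)-1=\lambda^2+\frac{6-7\kappa}{12}\lambda^4+o(\lambda^4).
$$
Both expansions can be differentiated once, because $\phi$ is $C^4$. The solution $\zeta(\lambda)$ therefore tends to $(6+\kappa)/(6-7\kappa)$, which lies in $(0,1)$ because $-2\le\kappa<0$.

Fix $\lambda>0$ so small that $0<\zeta(\lambda)<\phi(2\lambda)$ and that $\phi>0>\phi'$ on $(0,2\lambda]$. Define $\omega$ and $\operatorname{Var}v$ by
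$$
\exp(-2\omega^2)=\zeta(\lambda)=\phi(2\lambda)\exp(-2\lambda^2\operatorname{Var}v).
$$
At $(\mu_R,\sigma_R)=(0,\omega/\lambda)$ we have $a_1=0$ and $a_2=K$, and $D$ is diagonal with nonzero diagonal entries. Also $0<a_{11}<K$, since $m\not\equiv0$ and $s>0$. Thus C3 holds and $h$ is constant. $\square$

## 4 The Normalization of the Estimating Function

Let $\Psi_e$ be the left side of the variance equation in (2) for $\delta=\sigma_e^2$, evaluated at the target. Assumption A7 of Jiongo & Nguimkeu (2016) requires $n^{-1/2}\Psi_e$ to have a normal limit. Step 1 of the proof of Lemma 1, which uses no smoothness of $\psi$, shows that under C1
$$
\frac{\sqrt k}{n}\,\Psi_e\xrightarrow{d}\mathcal N\Big(0,\ \frac{(1+\gamma)\operatorname{Var}s(v)}{\sigma_R^4(1-\eta_R)^4}\Big).
$$
Since $n/k\to\infty$, their assumption can hold only if $\operatorname{Var}s(v)=0$. This is the identity
$$
a_{22}-2a_{211}+a_{1111}-(a_2-a_{11})^2=0
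$$
of their appendix, in which $a_{22}=Eq^2(v)$, $a_{211}=E(qm^2)(v)$ and $a_{1111}=Em^4(v)$.

They name the normal, Cauchy and Lévy laws as examples of stable families. The following theorem shows that these lie respectively above, at and below a threshold.

**Theorem 3.** *Let $e$ be a nondegenerate stable variable with index $\alpha$ and any skewness.*

- *(i) Let $\alpha>1$ and let $\psi$ be real, bounded and measurable. If $x\mapsto\operatorname{Var}\psi(x+e)$ is constant on a set with a finite accumulation point, then $\psi$ is constant almost everywhere.*
- *(ii) If $\alpha=1$, there is $\omega>0$ such that $\operatorname{Var}\sin\{\omega(x+e)\}$ is a positive constant. For Cauchy errors, every $\omega>0$ has this property.*
- *(iii) If $\alpha<1$, there is a real, bounded, measurable and periodic $\psi$ with $\operatorname{Var}\psi(x+e)=1$ for all $x$.*

**Proof.** See Section 6.

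A stable law with finite variance is normal. Part (i) therefore shows that, in the finite-variance model of Jiongo & Nguimkeu, no nonconstant bounded score satisfies their Assumption A7 at the target when the areas grow as in C1.

## 5 Concluding Remarks

The Sinha–Rao equations apply the score to residuals that still contain the area effect. A nonlinear score compresses the errors by an amount that varies from area to area, and this variation averages out only over the $k$ areas. Under the conditions of Theorem 1, no choice of non-affine score lets the simultaneous estimation of location and scale cancel it. With bounded area sizes the two rates coincide, and the issue does not arise.

The loss is not a necessary cost of robustness. Differences of disjoint pairs of units within areas follow an ordinary regression model with about $n/2$ independent errors, to which standard robust scale estimators apply (compare Müller & Uhlig 2001). Our results also do not cover estimators that decorrelate the residuals before applying the score, such as those of Richardson & Welsh (1995).

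We have left two questions unresolved. The score constructed in Theorem 3(iii) has jumps, and we do not know whether a smooth one exists for $\alpha<1$. Theorem 2 does not settle the case of Huber-type scores when $\gamma=0$ and the errors have exponential tails.

## 6 Appendix: Proofs

Throughout, $C$ denotes a finite constant that may change from line to line.

### Proof of Lemma 1

Let $\vartheta=(\mu,\sigma,\eta,\beta)$ and $\vartheta_R=(\mu_R,\sigma_R,\eta_R,0)$. Put
$$
g_i=\frac{n_i\eta}{1-\eta+n_i\eta},\qquad W_i=\sum_j(z_{ij}-\bar z_i)^2,\qquad B_i=g_i^2\bar z_i^2-K\eta g_i .
$$
The matrix $V_i/\sigma^2$ has eigenvalue $1-\eta+n_i\eta$ on $1_{n_i}$ and eigenvalue $1-\eta$ on its orthogonal complement. Hence (2) is equivalent to $S(\vartheta)=0$, where $S$ has components
$$
\begin{aligned}
S_1&=k^{-1}\sum_ig_i\bar z_i,\qquad\qquad S_2=k^{-1}\sum_iB_i,\\
S_3&=n^{-1}\sum_i\Big\{W_i-K(1-\eta)(n_i-1)+\frac{(1-\eta)^2}{\eta^2n_i}B_i\Big\},\\
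S_4&=n^{-1}\sum_i\Big\{\sum_j(x_{ij}-\bar x_i)z_{ij}+\frac{1-\eta}{\eta}g_i\bar x_i\bar z_i\Big\}.
\end{aligned}
$$
In particular, $\Psi_e=n\sigma_R^{-2}(1-\eta_R)^{-2}S_3(\vartheta_R)$.

**Step 1: The equations at the target.** At $\vartheta_R$ and given $v_i$, the $z_{ij}$ are independent and identically distributed, with mean $m(v_i)$ and variance $s(v_i)$. Thus
$$
E\bar z_i=0,\qquad E\bar z_i^2=K\eta_R/g_i,\qquad EW_i=(n_i-1)K(1-\eta_R),
$$
and every summand of $S$ is centred.

We have $Ez_{ij}^4<\infty$ and $\min_in_i\to\infty$. So, uniformly in $i$, $g_i\to1$, $\bar z_i-m(v_i)\to0$ in $L^4$, and $W_i/n_i-s(v_i)\to0$ in $L^2$. Since the areas are independent and the $w_i$ are bounded, it follows that $S_l(\vartheta_R)=U_l+o_p(k^{-1/2})$ for $l=1,2,3$, where
$$
U_1=\frac1k\sum_im(v_i),\quad
U_2=\frac1k\sum_i\{m^2(v_i)-K\eta_R\},\quad
U_3=\frac1k\sum_iw_i\{s(v_i)-Es(v)\}.
$$
In the inner sum of $S_4$, we may replace $z_{ij}$ by $z_{ij}-m(v_i)$. Hence $S_4(\vartheta_R)=O_p(n^{-1/2})=o_p(k^{-1/2})$.

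**Step 2: Linearization.** Set $\psi'=0$ at the exceptional points. The gradient of $z_{ij}$ in $(\mu,\sigma,\beta)$ is
$$
\dot z_{ij}=-\sigma^{-1}\psi'(r_{ij})(1,r_{ij},x_{ij}^\top).
$$
Near $\vartheta_R$, both $z_{ij}$ and $\dot z_{ij}$ are bounded by $C(1+|v_i+e_{ij}|)$. Under C0(b) the first is bounded by a constant, and under C0(a) both are. In all three cases the variables
$$
z_{ij},\qquad z_{ij}z_{il},\qquad \dot z_{ij},\qquad z_{ij}\dot z_{il}
$$
have integrable envelopes. Since $v+e$ has no atoms and the covariates are bounded, their oscillations over $|\vartheta-\vartheta_R|\le\delta$ tend to zero in $L^1$ as $\delta\to0$, uniformly in the indices.

Each entry of $\partial S/\partial\vartheta$ is an average over areas, with weights $O(1/k)$, of within-area averages of these variables and of constants. The coefficients are bounded and equicontinuous in $\eta$. The area terms are independent and uniformly integrable, so the weak law of large numbers applies at $\vartheta_R$.

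Terms with $j=l$ make up a fraction $1/n_i$ of each double average, and $\partial_\eta g_i=O(1/n_i)$. Taking expectations, we find that, uniformly on any balls shrinking to $\vartheta_R$,
$$
\frac{\partial S}{\partial\vartheta}=J_k+o_p(1),\qquad
J_k=\begin{pmatrix}J&O(1)\\0&(\partial_\mu a_1)\Sigma_x\end{pmatrix}.
$$
Here $J_k$ is deterministic, and $J$ is the Jacobian of
$$
\big(a_1,\ \ a_{11}-K\eta,\ \ a_2-a_{11}-K(1-\eta)\big)
$$
in $(\mu,\sigma,\eta)$ at the target. The zero block arises because $\sum_j(x_{ij}-\bar x_i)=0$ and $k/n\to0$. Since $|\det J|=K|\det D|\neq0$, the inverses $J_k^{-1}$ are bounded.

Along a segment starting at $\vartheta_R$, each $r_{ij}$ is a ratio of affine functions, and almost surely it starts at a non-exceptional value. It therefore meets the exceptional set finitely often, and we may integrate the derivative along the segment. Thus
$$
S(\vartheta)=S(\vartheta_R)+\{J_k+o_p(1)\}(\vartheta-\vartheta_R) \tag{10}
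$$
uniformly on shrinking balls.

With probability tending to one, $\vartheta\mapsto\vartheta-J_k^{-1}S(\vartheta)$ maps the ball of radius $k^{-1/4}$ about $\vartheta_R$ into itself. Brouwer's theorem then gives a root. By (10), every consistent sequence of roots satisfies
$$
\hat\vartheta-\vartheta_R=-J_k^{-1}S(\vartheta_R)+o_p(k^{-1/2}).
$$
In particular, $\hat\beta=o_p(k^{-1/2})$.

**Step 3: The error variance.** Let $\mathrm d$ denote the differential at the target, applied to $\hat\vartheta-\vartheta_R$. Up to terms $o_p(k^{-1/2})$,
$$
\mathrm da_1=-U_1,\qquad \mathrm da_2=-U_2-U_3,\qquad K\,\mathrm d\eta=U_2+\mathrm da_{11}.
$$
Using $\sigma_e^2=\sigma^2(1-\eta)$ and then (3), we obtain to the same order
$$
\begin{aligned}
\frac K{\sigma_R^2}\,\mathrm d\sigma_e^2
&=2Es(v)\frac{\mathrm d\sigma}{\sigma_R}-K\,\mathrm d\eta\\
&=\mathrm da_{11}+c_1\mathrm da_1+c_2\mathrm da_2-K\,\mathrm d\eta\\
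&=-\{c_1U_1+(1+c_2)U_2+c_2U_3\}.
\end{aligned}
$$
Since $h=c_1m+(1+c_2)m^2+c_2s$, this is the stated expansion. The weights are bounded and $h(v),s(v)$ are square integrable, so Lindeberg's theorem applies. The cross term in the variance vanishes because $\sum_i(w_i-1)=0$. $\square$

### Proof of Theorem 3

Location and scale can be absorbed into $\psi$. For $\alpha\ne1$ we may therefore write the characteristic function of $e$ as
$$
\phi(t)=\exp\{-\Omega(t)\},\qquad \Omega(t)=|t|^\alpha(1-\mathrm i\xi\operatorname{sgn}t),
$$
with $\xi$ real.

**Proof of (i).** Let $\alpha'=\alpha/(\alpha-1)$, and define $c_\alpha>0$ by
$$
\sup_t(tu-|t|^\alpha)=c_\alpha|u|^{\alpha'}.
$$
Let $\mathcal E$ be the class of entire functions that are bounded on every horizontal strip. Write $\|f\|_y=\sup_x|f(x+\mathrm iy)|$ and $P=P_1$.

If $\chi$ is integrable and $g(t)=\int\exp(\mathrm itx)\chi(x)\,dx$, we call $f\mapsto\int f(\cdot+x)\chi(x)\,dx$ the operator with symbol $g$. By the Plancherel theorem and the Cauchy–Schwarz inequality, every $g$ in the Sobolev space $H^1(\mathbb R)$ is such a symbol, and $\|\chi\|_{L^1}\le C\|g\|_{H^1}$.

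*Step 1: Smoothing.* The map $z\mapsto\phi(t)\exp(\mathrm itz)$ is entire with values in $H^1$. By Young's inequality, its norm at $z=\mathrm iu$ is at most $C\exp(\frac54c_\alpha|u|^{\alpha'})$. Hence, for bounded measurable $f$, the function $Pf$ extends to a member of $\mathcal E$. The operator $f\mapsto Pf(\cdot+\mathrm iu)$ has symbol $\phi(t)\exp(-tu)$, and
$$
\|Pf\|_u\le C\exp(\tfrac54c_\alpha|u|^{\alpha'})\,\|f\|_\infty. \tag{11}
$$
If $f\in\mathcal E$, the identity theorem gives $Pf(z)=Ef(z+e)$ for all complex $z$. So $P$ commutes with imaginary shifts on $\mathcal E$, and
$$
\|Pf\|_{y+u}\le C\exp(\tfrac54c_\alpha|u|^{\alpha'})\,\|f\|_y. \tag{12}
$$

Let $m=P\psi$. By the hypothesis and the identity theorem, there is a constant $s_0$ such that
$$
m^2=P(\psi^2)-s_0\quad\text{on the whole complex plane.} \tag{13}
$$
Applying (11) to $\psi^2$ and taking square roots halves the growth constant:
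$$
\|m\|_u\le C\exp(\tfrac58c_\alpha|u|^{\alpha'}). \tag{14}
$$

*Step 2: Inversion.* Put
$$
\Lambda(u)=\exp(-\tfrac34c_\alpha|u|^{\alpha'}),\qquad R(t)=\int\exp(-tu)\Lambda(u)\,du .
$$
Laplace's method gives $\log R(t)\sim(4/3)^{\alpha-1}|t|^\alpha$ as $|t|\to\infty$. Also $|R'(t)|\le R(t-1)+R(t+1)$. Since $(4/3)^{\alpha-1}>1$, the function $1/(\phi R)$ belongs to $H^1$. Let $\chi$ be its integrable kernel. We claim that, for almost every real $z$,
$$
\psi(z)=\iint m(z+x+\mathrm iu)\,\chi(x)\Lambda(u)\,dx\,du. \tag{15}
$$

Because $5/8<3/4$, the bound (14) shows that the right side converges absolutely and defines a member of $\mathcal E$. Apply to it an operator with a smooth, compactly supported symbol $\theta$. The kernel of $\theta(t)\phi(t)\exp(-tu)$ has $L^1$ norm at most $C\exp(C|u|)$, so Fubini's theorem applies. The result is the image of $\psi$ under the operator with symbol $\theta\phi R/(\phi R)=\theta$. The kernels of such $\theta$ are dense in $L^1$, which proves (15).

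We may thus take $\psi\in\mathcal E$, with (15) valid for all complex $z$.

*Step 3: Exponential growth.* Now $\psi^2\in\mathcal E$, so (12) and (13) give
$$
\|m\|_{y+u}\le C(1+\|\psi\|_y)\exp(\tfrac58c_\alpha|u|^{\alpha'}),
$$
with $C$ independent of $y$ and $u$. Substituting this into (15) yields
$$
\|\psi\|_{y+\delta}\le C(1+\|\psi\|_y)\qquad\text{for }|\delta|\le1 .
$$
By iteration, $\|\psi\|_y\le C\exp(C|y|)$.

*Step 4: The highest frequency.* Suppose that $\psi$ is not constant. The function $\ell(y)=\log\|\psi\|_{-y}$ is even because $\psi$ is real on the real axis, and it is convex by the three-lines theorem. It grows at most linearly by Step 3, and it is unbounded by Liouville's theorem. Its slope therefore tends to some $\omega\in(0,\infty)$ as $y\to\infty$.

Choose $\zeta_j$ with imaginary part $-j$ and $|\psi(\zeta_j)|\ge\frac12\exp\ell(j)$. Put $f_j(z)=\psi(\zeta_j+z)/\psi(\zeta_j)$. Then
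$$
|f_j(x-\mathrm iy)|\le2\exp\{\ell(j+y)-\ell(j)\}.
$$
The right side is at most $2\exp(\omega|y|)$ and tends to $2\exp(\omega y)$. By Montel's theorem, a subsequence converges locally uniformly to an entire $f$ with $f(0)=1$ and $|f(z)\exp(-\mathrm i\omega z)|\le2$. By Liouville's theorem, $f(z)=\exp(\mathrm i\omega z)$.

Equation (13) at $\zeta_j$ reads
$$
Ef_j^2(e)-\{Ef_j(e)\}^2=s_0/\psi(\zeta_j)^2,
$$
and the right side tends to zero. Since $|f_j|\le2$ on the real axis, dominated convergence gives $\phi(2\omega)=\phi(\omega)^2$. Taking moduli yields $2^\alpha=2$, a contradiction. $\square$

**Proof of (ii).** For any error law,
$$
2\operatorname{Var}\sin\{\omega(x+e)\}=1-|\phi(\omega)|^2-\operatorname{Re}\big[\exp(2\mathrm i\omega x)\{\phi(2\omega)-\phi(\omega)^2\}\big].
$$
For $\alpha=1$ we may take $\phi(t)=\exp\{-t(1+\mathrm i\xi\log t)\}$ for $t>0$. Then
$$
\phi(2\omega)/\phi(\omega)^2=\exp(-2\mathrm i\xi\omega\log2).
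$$
This ratio equals one for every $\omega$ if $\xi=0$, and for $\omega=\pi/(|\xi|\log2)$ otherwise. The variance is positive because $|\phi(\omega)|<1$. $\square$

**Proof of (iii).** We work with bounded $2\pi$-periodic functions and a large $T\ge1$. The operator $P_Tf=Ef(\cdot+T^{1/\alpha}e)$ multiplies the Fourier coefficient $\hat f(j)$ by $\exp\{-T\Omega(j)\}$. We first write $(P_Tf)^2$ as the image under $P_T$ of a small bounded function.

*Step 1: Bounds on a multiplier.* For integers $l\ne0$ and real $j$, put
$$
M(j,l)=\exp[-T\{\Omega(j)+\Omega(l)-\Omega(j+l)\}],\qquad
\varepsilon_l=\exp\{-(2-2^\alpha)T|l|^\alpha\}.
$$
Because $\alpha<1$, the following hold:

- $|M(j,l)|\le\varepsilon_l$ for $|j|\ge|l|$, by concavity of $t\mapsto t^\alpha$;
- $|\partial_jM(j,l)|\le CT|l|\,|j|^{\alpha-2}\varepsilon_l$ for $|j|\ge2|l|$, by the mean value theorem applied to $\Omega'$;
- $M(j,l)\to\exp\{-T\Omega(l)\}$ as $|j|\to\infty$, and this limit has modulus at most $\varepsilon_l$.

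For integers $j$, define
$$
b_l(j)=\begin{cases}2M(j,l),&|j|>|l|,\\ M(j,l),&|j|=|l|,\\0,&|j|<|l|.\end{cases}
$$
The sequence $b_l(j)-2\exp\{-T\Omega(l)\}$ tends to zero as $|j|\to\infty$, and
$$
\sum_j|b_l(j+1)-b_l(j)|\log(2+|j|)\le CTl^2\varepsilon_l .
$$
Sum by parts separately over $j\ge0$ and $j<0$, using the bound $\|\sum_{r=0}^j\exp(\mathrm irx)\|_{L^1}\le C\log(2+j)$. This shows that the sequence consists of the Fourier coefficients of an integrable function of norm at most $CTl^2\varepsilon_l$.

The operator $\mathcal M_l$ that multiplies $\hat f(j)$ by $b_l(j)$ is convolution with this function plus a multiple of the identity. Its norm on $L^\infty$ is therefore at most $CTl^2\varepsilon_l$.

*Step 2: A bilinear map.* Define
$$
Q(f,g)(x)=\sum_{l\ne0}\hat g(l)\exp(\mathrm ilx)\,\mathcal M_lf(x).
$$
Since $T\sum_{l\neq0}l^2\varepsilon_l\to0$ as $T\to\infty$, we can fix $T$ so that
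$$
\|Q(f,g)\|_\infty\le\tfrac18\|f\|_\infty\|g\|_\infty .
$$
Suppose $\hat f(0)=0$. By symmetry in $j$ and $l$, the $r$th Fourier coefficient of $P_TQ(f,f)$ is
$$
\sum_{j+l=r}\exp\{-T\Omega(j)-T\Omega(l)\}\hat f(j)\hat f(l).
$$
Hence
$$
P_TQ(f,f)=(P_Tf)^2. \tag{16}
$$

*Step 3: A fixed point.* Let $\mathcal B$ be the closed set of real $f\in L^\infty$ with $f(x+\pi)=-f(x)$ and $\|f\|_\infty\le2$. Such functions have $\hat f(0)=0$. The operator $P_T$ is injective, and it commutes with translations and with complex conjugation. So (16) shows that $Q(f,f)$ is real and $\pi$-periodic for $f\in\mathcal B$. Moreover $|Q(f,f)|\le1/2$.

It follows that
$$
f\longmapsto\operatorname{sgn}(\sin x)\sqrt{1+Q(f,f)}
$$
maps $\mathcal B$ into itself, with Lipschitz constant at most $2^{-1/2}\cdot\frac18\cdot4<1$. Its fixed point satisfies $f^2=1+Q(f,f)$ almost everywhere. Applying $P_T$ and using (16) gives
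$$
P_T(f^2)-(P_Tf)^2=1 .
$$
This holds everywhere, since $e$ has a density and the left side is therefore continuous. The score $\psi(x)=f(T^{1/\alpha}x)$ has the required property. $\square$
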